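# Optimal scaling of the random walk Metropolis on unimodal targets with separable convex contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherlock and Roberts showed that the asymptotically optimal acceptance rate of the random walk Metropolis is at most 0.234 on unimodal targets with elliptical contours of limited eccentricity. We prove the same sharp bound for densities proportional to $G(\sum_i U_i(x_i))$, where $G$ is non-increasing and the $U_i$ are convex. The $U_i$ may be asymmetric, non-differentiable, infinite outside an interval and dependent on the dimension. We assume the analogue of the eccentricity condition, and a variance condition that holds automatically for ellipsoids. For log-concave product targets the eccentricity condition alone suffices. The bound applies to the true finite dimensional optimisers, and we characterise the case of equality. The log acceptance ratio need have no Gaussian limit in this class. In place of a limit formula we use a sharp differential inequality for the acceptance rate.

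## 1. Introduction

The random walk Metropolis (RWM) samples from a density $\pi$ on $\mathbb R^d$ by proposing a move from $\mathbf X$ to $\mathbf X+\lambda\mathbf Y$, where $\mathbf Y$ has a symmetric law. The move is accepted with probability $\min\{1,\pi(\mathbf X+\lambda\mathbf Y)/\pi(\mathbf X)\}$. A small scale $\lambda$ gives short moves and a large one gives frequent rejections, so $\lambda$ is usually tuned by monitoring the acceptance rate.

For a high dimensional standard Gaussian target the acceptance rate is approximately $2\Phi(-m)$, with $m$ proportional to $\lambda$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The efficiency $2m^2\Phi(-m)$ is greatest at $\hat\mu\approx1.19$, where the acceptance rate is
$$\hat\alpha:=2\Phi(-\hat\mu)=\hat\mu\phi(\hat\mu)\approx0.234 .$$
We ask whether $\hat\alpha$ remains an upper bound for the optimal rate when this approximation fails.

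### 1.1. Existing results on the optimal acceptance rate

Roberts, Gelman and Gilks [12] derive the value 0.234 for smooth targets with independent, identically distributed components. Bédard [1] allows unequal scales, and Sherlock [13] gives criteria that do not refer to a product form. Durmus *et al.* [5] weaken smoothness to differentiability in $L^p$ mean, which they verify for Gamma and Beta components with shape parameters above 6. Less regular targets can give smaller values: Neal, Roberts and Yuen [10] find $e^{-2}$ for densities with a jump at the boundary, and Vogrinc and Kendall [15] treat certain rough densities.

The closest work is that of Sherlock and Roberts [14]. Their Theorem 4 states that, for spherically symmetric unimodal targets whose rescaled radius has a weak limit, the limiting efficiency is maximised at an acceptance rate of at most $\hat\alpha$. Equality holds exactly when the mass concentrates on a thin shell. Their Theorem 5 extends this to elliptical contours with scales $s_i$ satisfying
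$$\max_i s_i^{-2}\Big/\sum_i s_i^{-2}\to0. \tag{1}$$
Yang, Roberts and Rosenthal [16, Theorem 3.13] obtain the same bound under conditions on the first three derivatives of $\log\pi$.

Both proofs of the bound identify the limiting acceptance rate as a scale mixture of the curves $2\Phi(-m)$ and then apply Jensen's inequality. The identification comes from reflection symmetry in [14] and from a Taylor expansion in [16]. Neither is available for the targets considered here. Our class contains the elliptical targets of [14]. It does not contain the non-separable targets of [13, 16] or the rough targets of [15].

### 1.2. Efficiency and optimal scalings

Put $a(\mathbf y):=\int\min\{\pi(\mathbf x),\pi(\mathbf x+\mathbf y)\}\,d\mathbf x$. At stationarity the expected acceptance rate (EAR) and the expected square jump distance (ESJD) in a norm $\|\cdot\|_d$ are
$$\overline\alpha_d(\lambda)=\mathbb E[a(\lambda\mathbf Y)],\qquad S_d^2(\lambda)=\lambda^2\,\mathbb E[\|\mathbf Y\|_d^2\,a(\lambda\mathbf Y)].$$
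Throughout, the proposals are spherically symmetric and satisfy
$$|\mathbf Y|/\sqrt d\to1\ \text{ in probability},\qquad \|\mathbf Y\|_d^2/\mathbb E\|\mathbf Y\|_d^2\to1\ \text{ in }L^1. \tag{2}$$
Any other normalisation of $|\mathbf Y|$ can be absorbed into $\lambda$. The mean square shell condition on proposals in [14] implies (2) for the Euclidean norm. Under (1) it also implies (2) for the Mahalanobis norm [14, Lemma 5].

We call a sequence $(\lambda_d)$ **asymptotically optimal** if
$$\limsup_{d\to\infty}S_d^2(t\lambda_d)/S_d^2(\lambda_d)\le1$$
for every $t$ in some neighbourhood of 1. This covers the maximisers of a limiting ESJD, which are used in [14]. It also covers the exact maximisers of $S_d^2$, whether or not a limit exists.

### 1.3. Outline

Section 2 introduces a family of acceptance curves built from one dimensional convex functions, and states the differential inequality that they satisfy (Theorem 1). Section 3 approximates log-concave product targets by these curves and gives the bound for such targets (Theorem 3). Section 4 allows a general profile $G$ and contains the main result, Theorem 5. Section 5 is a discussion. The longer proofs are in the Appendix.

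## 2. Exact results

### 2.1. A Fourier form for the acceptance rate

The **acceptance curve** of a target is $H(\lambda):=\mathbb E[a(\lambda\mathbf Z)]$, with $\mathbf Z$ standard Gaussian. We write $D(\lambda):=-\lambda H'(\lambda)/2$. The first lemma shows that it is enough to study $H$.

**Lemma 1.** *Let the targets have convex upper level sets and let (2) hold. Then, uniformly in $\lambda$,*
$$\overline\alpha_d(\lambda)=H_d(\lambda)+o(1),\qquad S_d^2(\lambda)=\lambda^2\,\mathbb E\|\mathbf Y\|_d^2\,\{H_d(\lambda)+o(1)\}.$$

**Proof.** Cut the level sets into chords parallel to $\mathbf y$. A chord of length $l$ contributes $(l-t|\mathbf y|)_+$ to $a(t\mathbf y)$, so $t\mapsto a(t\mathbf y)$ is convex and non-increasing on $[0,\infty)$. As $a(\mathbf 0)=1$, it follows that $|a(t\mathbf y)-a(\mathbf y)|\le|\log t|$. Realise $\mathbf Y$ as $|\mathbf Y|\mathbf Z/|\mathbf Z|$ and apply (2). □

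For $\tau\in\mathbb R$ set
$$z:=\tfrac12+i\tau,\qquad p:=|z|^2=\tau^2+\tfrac14,\qquad \gamma(d\tau):=\frac{d\tau}{2\pi p}.$$
The Cauchy law $\gamma$ has characteristic function $e^{-|w|/2}$, so $\min(u,v)=\int u^zv^{\bar z}\,d\gamma$ for $u,v\geq0$. This inversion is familiar from option pricing; see Lewis [8]. It gives
$$H(\lambda)=\int M(\tau,\lambda)\,d\gamma,\qquad M(\tau,\lambda):=\mathbb E\int\pi(\mathbf x+\lambda\mathbf Z)^z\pi(\mathbf x)^{\bar z}\,d\mathbf x. \tag{3}$$
Applied to two unit normal densities whose means differ by $2m$, it gives Craig's formula [2], which we record with its derivative:
$$\int e^{-2m^2p}\,d\gamma=2\Phi(-m),\qquad \int 2m^2p\,e^{-2m^2p}\,d\gamma=m\phi(m). \tag{4}$$

By Plancherel's theorem, $M(\tau,\cdot)$ is a probability mixture of the functions $e^{-k\lambda^2}$, $k\ge0$, and hence so is $H$. For any such mixture,
$$\Big|\frac{d^j}{dx^j}H(e^{x/2})\Big|\le1\qquad(j=0,1,2). \tag{5}$$
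Consequently, if the difference of two such mixtures tends to zero pointwise, or uniformly, then so does the difference of the corresponding functions $D$.

Following [14], up to normalisation, define $h$ on $[0,1]$ by $h(2\Phi(-m)):=m\phi(m)$ and $h(0):=0$. Its derivative at $2\Phi(-m)$ is $(m^2-1)/2$. So $h$ is strictly concave, and
$$h(\alpha)\ge\alpha\iff\alpha\le\hat\alpha. \tag{6}$$
An optimal scale satisfies $D\approx H$. Our aim is therefore to prove $D\le h(H)$.

### 2.2. Edge curves

An **edge** is a convex function $V:\mathbb R\to[0,\infty]$ that vanishes on $(-\infty,0]$ and is not identically zero. It describes one side of a log-concave density. With $Z$ standard normal and $e^{-z\infty}:=0$, put
$$\psi_V(\tau,\lambda):=\tfrac12\,\mathbb E\int\big|e^{-zV(x+\lambda Z)}-e^{-zV(x)}\big|^2dx .$$
An **edge exponent** is a finite sum $\psi=\sum_j\nu_j\psi_{V_j}$ with $\nu_j>0$. Its **edge curve** is
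$$H_\psi(\lambda):=\int e^{-\psi(\tau,\lambda)}\,d\gamma .$$
Since $e^{-zV}$ has bounded variation, $0<\psi<\infty$. Plancherel's theorem gives
$$\psi(\tau,\lambda)=\int(1-e^{-k\lambda^2})\,\mu_\tau(dk) \tag{7}$$
for a positive measure $\mu_\tau$. Thus $e^{-\psi}$ is the Laplace transform, at $\lambda^2$, of an infinitely divisible law on $[0,\infty)$. In particular (5) holds for edge curves.

The following is proved in Appendices A.1 and A.2.

**Theorem 1.** *Let $\psi$ be an edge exponent, and define $m=m(\lambda)$ by $H_\psi(\lambda)=2\Phi(-m)$. For every $\lambda>0$,*
$$h(H_\psi)-D_\psi\ \ge\ \int\frac{e^{-2m^2p}-(1+\psi-2m^2p)e^{-\psi}}{4p}\,d\gamma\ \ge\ 0. \tag{8}$$
*In particular $m(\lambda)/\lambda$ is non-increasing.*

The middle term of (8) shows that near equality at one scale determines the whole curve; see Appendix A.3.

**Corollary 1.** *Suppose that $H_{\psi_n}(\lambda_n)\to2\Phi(-m)$ and $D_{\psi_n}(\lambda_n)\to m\phi(m)$, where $0<m<\infty$. Then $H_{\psi_n}(t\lambda_n)\to2\Phi(-tm)$ for every $t>0$.*

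## 3. Limit results for log-concave product targets

From now on $U_1,\dots,U_d:\mathbb R\to[0,\infty]$ are lower semicontinuous convex functions with $U_i(0)=0$ and $0<\int e^{-U_i}<\infty$. They may change arbitrarily with $d$. After a translation, every log-concave product density has the form
$$\pi(\mathbf x)=\prod_{i=1}^d\nu_ie^{-U_i(x_i)},\qquad \nu_i^{-1}:=\int e^{-U_i}. \tag{9}$$
The width of the $i$th component is $\nu_i^{-1}$, so the analogue of the ratio in (1) is the **eccentricity**
$$\varepsilon:=\max_i\nu_i^2\Big/\sum_i\nu_i^2.$$
Each component has two edges, $V_i^\pm(x):=U_i(\pm\max(x,0))$. We attach to (9) the exponent $\psi:=\sum_i\nu_i(\psi_{V_i^+}+\psi_{V_i^-})$.

The next result, proved in Appendix A.4, is a Poisson approximation of the kind used in Le Cam's theory of infinitely divisible experiments [7].

**Theorem 2.** *Along any sequence of targets (9) with $\varepsilon\to0$, we have $\sup_\lambda|H(\lambda)-H_\psi(\lambda)|\to0$.*

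For $t\ge1$ write $\Psi_t(\alpha):=2\Phi(t\,\Phi^{-1}(\alpha/2))$. On the Gaussian curve, multiplying the scale by $t$ changes the acceptance rate from $\alpha$ to $\Psi_t(\alpha)$. Theorems 1 and 2 lead to the following; see Appendix A.6.

**Theorem 3.** *Consider any sequence of log-concave product targets with $\varepsilon\to0$, and proposals satisfying (2).*

(i) *For each $t\ge1$, $\ \overline\alpha_d(t\lambda)\ge\Psi_t(\overline\alpha_d(\lambda))-o(1)$, uniformly in $\lambda$.*

(ii) *Every asymptotically optimal sequence satisfies $\limsup_d\overline\alpha_d(\lambda_d)\le\hat\alpha$.*

(iii) *For such a sequence, $\overline\alpha_d(\lambda_d)\to\hat\alpha$ if and only if $\overline\alpha_d(t\lambda_d)\to2\Phi(-t\hat\mu)$ for every $t>0$.*

Identically distributed components have $\varepsilon=1/d$, so for them log-concavity is the only hypothesis on the target. This includes all Gamma and Beta laws with shape parameters at least 1, some of which have infinite Fisher information.

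The standard Gaussian target attains the bound. For the unit cube $\psi=d\lambda\sqrt{2/\pi}$, and maximising $\lambda^2H_\psi$ gives the value $e^{-2}$ of [10]. Many other limits occur. For any edge $V$, the choice $U_i(x)=V(|x|-d)$ has $2d\nu_i\to1$, so its limiting acceptance curve is $H_{\psi_V}$. In that example the expected number of components contributing to the log acceptance ratio stays bounded.

## 4. Targets with separable convex contours

Let $U(\mathbf x):=\sum_iU_i(x_i)$ and consider
$$\pi(\mathbf x)\propto G(U(\mathbf x)), \tag{10}$$
where $G$ is non-increasing, $G(0)=G(0+)$ and $G(u)\to G(\infty)=0$ as $u\to\infty$. The profile $G$ may depend on $d$, and may have jumps and plateaux. The coordinates may refer to any orthonormal basis. In general (10) is neither a product nor log-concave.

The target is a mixture of the uniform laws on the convex bodies $A_r:=\{U\le r\}$. The mixing variable $R$, which we call the **level**, has law proportional to $-|A_r|\,dG(r)$ on $(0,\infty)$. Let $H_r$ be the acceptance curve of the uniform law on $A_r$. Since the bodies are nested,
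$$\min\{\pi(\mathbf x),\pi(\mathbf x')\}=\mathbb E\big[\mathbf 1_{A_R}(\mathbf x)\mathbf 1_{A_R}(\mathbf x')/|A_R|\big],\qquad\text{and so}\quad H(\lambda)=\mathbb E[H_R(\lambda)]. \tag{11}$$

For $\beta>0$ let $P_\beta$ be the product law with density proportional to $e^{-\beta U}$, and let $H^{(\beta)}$ be its acceptance curve. The function $\beta\mapsto\mathbb E_\beta U+1/\beta$ decreases continuously from $\infty$ to 0. Let $\beta(r)$ be the point at which it equals $r$, and define
$$\varepsilon(r):=\text{the eccentricity of }P_{\beta(r)},\qquad \kappa(r):=\beta(r)^2\,\mathrm{Var}_{\beta(r)}(U).$$

Comparing $A_r$ with $P_{\beta(r)}$ is an instance of the equivalence of ensembles; see Kabluchko and Prochno [6] for its use on Orlicz balls. We need it for an event that depends on all the coordinates. A proof is given in Appendix A.5.

**Theorem 4.** *Along any sequence of functions $U$ and levels $r$ with $\varepsilon(r)\to0$ and $\kappa(r)\to\infty$, we have $\sup_\lambda|H_r(\lambda)-H^{(\beta(r))}(\lambda)|\to0$.*

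We can now state the main result, restoring the index $d$. It is proved in Appendix A.6.

**Theorem 5.** *Consider any sequence of targets (10) whose levels satisfy $\varepsilon_d(R_d)\to0$ and $\kappa_d(R_d)\to\infty$ in probability, and proposals satisfying (2).*

(i) *For each $t\ge1$, $\ \overline\alpha_d(t\lambda)\ge\Psi_t(\overline\alpha_d(\lambda))-o(1)$, uniformly in $\lambda$.*

(ii) *Every asymptotically optimal sequence, and in particular every sequence of maximisers of $S_d^2$, satisfies*
$$\limsup_{d\to\infty}\overline\alpha_d(\lambda_d)\le\hat\alpha\approx0.234 .$$

(iii) *For such a sequence, $\overline\alpha_d(\lambda_d)\to\hat\alpha$ if and only if $H_{d,R_d}(t\lambda_d)\to2\Phi(-t\hat\mu)$ in probability for every $t>0$.*

**Elliptical contours.** If $U_i(x)=x^2/s_i^2$, then $\kappa_d\equiv d/2$ and $\varepsilon_d$ is the ratio in (1). Part (ii) therefore contains the bound of [14] for spherical and elliptical targets, with no assumption on the radial law. (For a spherical target only the law of $|\mathbf Y|$ matters, by [14, Theorem 1], so spherical symmetry of the proposal is no restriction there.)

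To interpret (iii) in this case, put $c_d:=\frac12(d\sum_is_i^{-2})^{1/2}$. Theorem 5 of [14], applied to uniform laws, gives $H_{d,r}(\lambda)=2\Phi(-c_d\lambda/\sqrt r)+o(1)$ uniformly. So (iii) asks that $\sqrt{R_d}/(c_d\lambda_d)\to1/\hat\mu$ in probability. The Mahalanobis radius of the target is $\sqrt{R_d}\,(1+o_P(1))$, and we recover the shell condition of [14] together with its optimal scale.

**Power contours.** If $U_i(x)=|x/s_i|^q$, then $\kappa_d\equiv d/q$ and $\varepsilon_d$ is again the ratio in (1). Under (1) the theorem thus holds for every profile $G$ whenever $1\le q=o(d)$. The same is true if any of the coordinates are constrained to be positive, which includes simplices.

**General convex contours.** Let all the $U_i$ equal one fixed function that takes some value in $(0,\infty)$. Then $\varepsilon_d\equiv1/d$. Suppose that, with probability tending to one, $R_d/d$ lies in a fixed compact subset of the range of $\beta\mapsto\mathbb E_\beta U_1$. On that event $\beta(R_d)$ is bounded away from $0$ and $\infty$ for large $d$. So $\kappa_d(R_d)$ is of order $d$, and the theorem applies.

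## 5. Discussion

The sharp upper bound 0.234 survives when quadratic contours are replaced by separable convex ones, even though the Gaussian form of the acceptance rate may not. What remains of that form is an inequality: as the scale increases, the acceptance rate falls no faster than it does on the Gaussian curve.

This has a direct use in tuning. Suppose that a run has acceptance rate $2\Phi(-m)>\hat\alpha$. By part (i) of Theorem 3 or 5, multiplying the scale by $\hat\mu/m$ leaves an acceptance rate of at least $\hat\alpha-o(1)$. Asymptotically, the ESJD then improves by at least the factor that the Gaussian formula predicts.

The results concern the ESJD at stationarity, and make no claim about mixing times. Separability enters through the factorisation of (3). We do not settle whether the same constant holds for arbitrary convex contours, or whether the condition on $\kappa$ can be removed from Theorem 5.

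## Appendix

### A.1. Two lemmas for a single edge

**Lemma 2.** *Let $g$ be positive, non-increasing and log-concave on $[0,1]$, with $g(0)=1$. Put $I_j:=\int_0^1g^j$. For every $t\ge0$,*
$$4(1-I_1)^2-2(1-e^{-t})+\{4-(4+2t)e^{-t}\}I_2\ge0. \tag{12}$$

**Proof.** Write $I_1=1/(1+a)$ and $I_2=1/(1+T)$, with $a,T\ge0$. After multiplication by $(1+T)/2$, the left side of (12) is
$$\frac{2a^2(1+T)}{(1+a)^2}+1-T-(1+t-T)e^{-t}\ \ge\ \frac{2a^2(1+T)}{(1+a)^2}-(e^{-T}-1+T).$$
If $a=0$ then $T=0$ and we are done, so let $a,T>0$. We have $e^{-T}-1+T\le3T^2/(6+2T)$, because $6-4T+T^2-(6+2T)e^{-T}$ is convex and vanishes with its derivative at 0. It is therefore enough to show
$$4a^2\Big(\frac1T+\frac13\Big)\Big(\frac1T+1\Big)\ge(1+a)^2. \tag{13}$$
The left side decreases in $T$. At $T_0:=2a+2a^2/(3+a)$ it equals
$$\frac{(1+a)(3+4a)(3+3a+4a^2/3)}{(3+2a)^2}=(1+a)^2+\frac{4a^3(1+a)}{3(3+2a)^2}.$$
So (13) follows once we show $T\le T_0$.

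Choose $\theta>0$ so that $g_0(x):=e^{-2\theta x}$ has integral $I_1$ over $[0,1]$. By log-concavity, $g-g_0$ is first non-negative and then non-positive. It has integral zero and $g+g_0$ is non-increasing, so $\int(g^2-g_0^2)\ge0$. Hence
$$1+a=\theta+\theta\coth\theta,\qquad 1+T\le2\theta+2\theta\coth2\theta,$$
and therefore
$$T-2a\le1-\frac{2\theta}{\sinh2\theta}\le\min\Big(1,\frac{2\theta^2}3\Big).$$
If $a\ge3/2$ then $2a^2/(3+a)\ge1$, and $T\le T_0$ follows. Otherwise $\theta\le a<3/2$, so that
$$\theta\coth\theta-1=\sum_{j\ge1}\frac{2\theta^2}{\theta^2+j^2\pi^2}\ge\frac{\theta^2}4 .$$
Then $a\ge a_0:=\theta+\theta^2/4$, and $3a_0^2-\theta^2(3+a_0)=\theta^3(8-\theta)/16\ge0$. Thus $2a^2/(3+a)\ge2a_0^2/(3+a_0)\ge2\theta^2/3$, and again $T\le T_0$. □

Call an edge **regular** if it is finite and $C^2$, with $V''>0$ on $(0,\infty)$ and $V'(x)\to\infty$ as $x\to\infty$. For a regular edge put $f:=e^{-V}$ and $g:=e^{-V/2}$. For $v,y>0$ define
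$$c(v,y):=\int\big(e^{-v/2}f(x)-e^{v/2}f(x+y)\big)_+\,dx,\qquad \rho:=c-v\,\partial_vc-y\,\partial_yc .$$

**Lemma 3.** *For a regular edge, $\int_0^\infty|\rho(v,y)|\,dv\le6y$. Moreover, for all $v_0,\lambda>0$,*
$$\mathbb E\int_0^{v_0}\rho(v,\lambda|Z|)\,dv\ge0 .$$

**Proof.** Write $x_\pm:=x\pm y/2$ and $g_\pm:=g(x_\pm)$, and similarly for other functions. Put
$$w:=V_+-V_-,\qquad \Delta:=g_--g_+,\qquad \Lambda:=\frac y2(g_-+g_+)-\int_{x_-}^{x_+}g .$$
All three vanish for $x\le-y/2$, and $\partial_y\Lambda=-(y/4)\,\partial_x\Delta$.

On $x>-y/2$ the function $w$ increases from 0 to $\infty$, with $\partial_xw>0$. Let $\xi(v,y)$ be the value of $x$ at which $w=v$. Then
$$\partial_v\xi=\frac1{\partial_xw},\qquad \partial_y\xi=-\frac{V'_++V'_-}{2(V'_+-V'_-)}\le-\frac12 . \tag{14}$$

Let $F(x):=\int_x^\infty f$. Then $c$ is the value of $e^{-v/2}F_--e^{v/2}F_+$ at $x=\xi$, and this expression is stationary in $x$ there. Hence $\partial_yc=g_-g_+$, which lies in $[0,e^{-v/2}]$. Also $0\le c\le ye^{-v/2}$ and $\partial_vc\le0$. Each of $c$, $-v\partial_vc$ and $y\partial_yc$ therefore has integral at most $2y$ over $v>0$, which proves the first claim.

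With $K(v):=4-(4+v)e^{-v/2}$, the same stationarity gives
$$\rho=K'(v)F_--K'(-v)F_+-y\,g_-g_+\qquad\text{at }x=\xi .$$
Introduce
$$B(v,x,y):=y(f_--f_+)-4\Delta\int_{x_-}^{x_+}g+K(v)F_-+K(-v)F_+ .$$
At $x=\xi$ we have $g_+=e^{-v/2}g_-$, so $K(v)f_-+K(-v)f_+=4\Delta^2$. At that point,
$$\begin{aligned}\partial_xB&=y(f'_--f'_+)-4\,\partial_x\Delta\int_{x_-}^{x_+}g\\ &=2y(g_-g'_+-g_+g'_-)+4\Lambda\,\partial_x\Delta\\ &=-y\,g_-g_+\,\partial_xw-\frac8y\,\partial_y(\Lambda^2).\end{aligned}$$
It follows that
$$\frac d{dv}B(v,\xi(v,y),y)=\rho-\frac8y\,\partial_y(\Lambda^2)\,\partial_v\xi .$$
As $v\downarrow0$ we have $\xi\to-y/2$ and $B\to0$. Put $Q(y):=\int_{-\infty}^{\xi(v_0,y)}\Lambda^2\,dx$. Integrating in $v$ and using (14),
$$\int_0^{v_0}\rho\,dv=B+\frac8y\big\{Q'(y)-\Lambda^2\,\partial_y\xi\big\}\ \ge\ B+\frac{4\Lambda^2}y+\frac{8Q'(y)}y, \tag{15}$$
where $B$ and $\Lambda$ are evaluated at $v=v_0$ and $x=\xi(v_0,y)$.

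The function $K(v)+K(-v)$ vanishes at 0 and has derivative $v\cosh(v/2)-2\sinh(v/2)\ge0$ for $v\ge0$. So the last two terms of $B$ sum to at least $K(v_0)\int_{x_-}^{x_+}g^2$. Apply Lemma 2 to $u\mapsto g(x_-+uy)/g_-$, with $t=v_0/2$. In its notation,
$$\frac{B+4\Lambda^2/y}{yf_-}\ge1-e^{-2t}-4(1-e^{-t})I_1+K(2t)I_2+(1+e^{-t}-2I_1)^2 .$$
The right side expands to the left side of (12), so it is non-negative. Thus (15) is at least $8Q'(y)/y$.

Finally, $|\Lambda|\le y\Delta/2$, $0\le\Delta\le1$ and $\int\Delta\,dx=y$, so $0\le Q(y)\le y^3/4$. Integration by parts therefore leaves no boundary terms, and
$$\int_0^\infty\frac{\phi(y/\lambda)}y\,Q'(y)\,dy=-\int_0^\infty Q(y)\,\frac d{dy}\Big\{\frac{\phi(y/\lambda)}y\Big\}dy\ge0. \qquad\square$$

### A.2. Proof of Theorem 1

*Reduction to regular edges.* Given an edge $V$, take its largest convex $n$-Lipschitz minorant, convolve it with a smooth density on $[0,1/n]$, and add $\max(x,0)^3/n$. This produces regular edges $V_n\to V$ almost everywhere. For large $n$ they have a common affine minorant of positive slope. Hence $e^{-zV_n}-e^{-zV}\to0$ in $L^2$, and $\psi_{V_n}\to\psi_V$ pointwise.

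It is therefore enough to prove (8) for
$$\psi=\delta\lambda^2p+\sum_j\nu_j\psi_{V_j},$$
with $\delta>0$ and regular $V_j$. Indeed, (5) still holds with the extra term, so $H$, $D$ and $m$ converge as $n\to\infty$ and $\delta\to0$. The integrand in (8) is non-negative, because $1+u\le e^u$, and Fatou's lemma applies. The term in $\delta$ justifies the manipulations of the integrals over $\tau$ below.

*A cosine transform.* For $u_1\ge u_2>0$ and $w=\log(u_1/u_2)$, direct integration gives
$$\tfrac12|u_1^z-u_2^z|^2=\sqrt{u_1u_2}\,\{\cosh(w/2)-\cos\tau w\}=p\int_0^\infty(u_1e^{-v/2}-u_2e^{v/2})_+\cos\tau v\,dv. \tag{16}$$
Hence
$$\chi:=\psi/p=\delta\lambda^2+\sum_j\nu_j\int_0^\infty\mathbb E[c_j(v,\lambda|Z|)]\cos\tau v\,dv .$$
Put $\bar\rho(v):=\sum_j\nu_j\,\mathbb E[\rho_j(v,\lambda|Z|)]$. The operator $\tau\partial_\tau$ corresponds to replacing $c$ by $-\partial_v(vc)$. Using the bounds in the proof of Lemma 3, we obtain
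$$\frac\psi{4p}+\frac\tau2\partial_\tau\psi-\frac\lambda2\partial_\lambda\psi=\frac p2\big(2\chi+\tau\partial_\tau\chi-\lambda\partial_\lambda\chi\big)=\frac p2\int_0^\infty\bar\rho(v)\cos\tau v\,dv. \tag{17}$$

*A monotone weight.* We claim that
$$k(v):=\frac1{2\pi}\int e^{-\psi(\tau,\lambda)}\cos\tau v\,d\tau$$
is non-negative and non-increasing for $v>0$. By (16),
$$\psi(\tau,\lambda)-\psi(0,\lambda)=\delta\lambda^2\tau^2+\int_0^\infty(1-\cos\tau v)\,N(dv),$$
where
$$N(dv)=e^{-v/2}\sum_j\nu_j\int e^{-V_j(x)}\,\mathbb P\big(V_j(x+\lambda|Z|)-V_j(x)\in dv\big)\,dx .$$
For $v>0$, the probability here has distribution function
$$2\Phi\big(\{V_j^{-1}(V_j(x)+v)-x\}/\lambda\big)-1,$$
which is concave in $v$. So $N$ has a non-increasing density.

The claim is now Medgyessy's theorem [9], whose argument we recall. Truncating the density of $N$ at a finite height gives a compound Poisson law with symmetric unimodal jumps, convolved with a Gaussian. This law is symmetric unimodal, by Wintner's theorem that convolutions of symmetric unimodal laws are symmetric unimodal [4]. The truncation is removed by dominated convergence in the formula for $k$.

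Multiply (17) by $e^{-\psi}$ and integrate against $\gamma$. The right side becomes $\frac12\int_0^\infty k\bar\rho\,dv$. Since $k$ is a positive mixture of indicators of intervals $(0,v_0)$, this is non-negative by Lemma 3.

*Conclusion.* We have shown that
$$D_\psi=\int\frac\lambda2\,\partial_\lambda\psi\;e^{-\psi}d\gamma\le\int\Big(\frac\psi{4p}+\frac\tau2\partial_\tau\psi\Big)e^{-\psi}d\gamma=\int\Big(\frac{1+\psi}{4p}-\frac12\Big)e^{-\psi}d\gamma. \tag{18}$$
The last step is an integration by parts, using $\frac d{d\tau}\frac\tau{2p}=\frac1p\big(\frac1{4p}-\frac12\big)$. We rewrite (18) as
$$D_\psi\le\int\frac{(1+\psi-2m^2p)e^{-\psi}}{4p}\,d\gamma+\frac{m^2-1}2H_\psi .$$
The same integration by parts with $2m^2p$ in place of $\psi$, together with (4), gives
$$m\phi(m)=\int\frac{e^{-2m^2p}}{4p}\,d\gamma+\frac{m^2-1}2\,2\Phi(-m).$$
Subtraction proves (8). Finally, $D_\psi=\lambda m'(\lambda)\phi(m)$, so (8) gives $\lambda m'\le m$. □

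### A.3. Proof of Corollary 1

It suffices to argue along subsequences. The function $q(u):=1-(1+u)e^{-u}$ is non-negative on $\mathbb R$, and bounded away from zero outside each neighbourhood of 0. By (8) we may therefore assume that $\psi_n(\tau,\lambda_n)\to2m^2p$ for almost every $\tau$. Bounded convergence and (4) give $\int\psi_ne^{-\psi_n}d\gamma\to m\phi(m)$ at $\lambda=\lambda_n$. Subtracting $D_{\psi_n}(\lambda_n)$ yields
$$\int\Big(\psi_n-\frac\lambda2\partial_\lambda\psi_n\Big)e^{-\psi_n}\,d\gamma\to0 .$$
By (7) the bracket equals $\int q(k\lambda_n^2)\,\mu_{n,\tau}(dk)\ge0$. Along a further subsequence it tends to zero almost everywhere.

For each $t$ there is a constant $C_t$ with $|1-e^{-t^2u}-t^2(1-e^{-u})|\le C_t\,q(u)$ for all $u\ge0$. Hence $\psi_n(\tau,t\lambda_n)\to2t^2m^2p$ almost everywhere, and (4) completes the proof. □

### A.4. Proof of Theorem 2

Let $F_i:=e^{-zU_i}$ and $E_i(\tau):=\frac12\nu_i\,\mathbb E\int|F_i(x+\lambda Z)-F_i(x)|^2dx$. Then $0\le E_i\le1$, and in (3) we have $M=\prod_i(1-E_i)$. By bounded convergence it suffices to prove $M-e^{-\psi}\to0$ for fixed $\tau$ and an arbitrary sequence of scales. Passing to a subsequence, we may assume that $L:=\lambda^2\sum_i\nu_i^2$ either tends to infinity or stays bounded.

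We use two facts. First, the length $l_i(u)$ of $\{U_i\le u\}$ is concave in $u$. By Jensen's inequality,
$$\nu_i^{-1}=\int_0^\infty l_i(u)e^{-u}du\le l_i(1). \tag{19}$$
Second, $F_i(x)=e^{-zV_i^+(x)}+e^{-zV_i^-(-x)}-1$, so each increment of $F_i$ is a sum of two edge increments.

*Case $L\to\infty$.* The total variation distance between the $i$th component and its shift by $y$ is
$$\nu_i\int_0^\infty\min(l_i(u),|y|)e^{-u}du\ge e^{-1}\min(1,\nu_i|y|).$$
One minus the Hellinger affinity is at least half the square of this distance. Hence $E_i(\tau)\ge E_i(0)\ge c_0\min(1,\lambda^2\nu_i^2)$ for a universal $c_0>0$. Summing gives $\sum_iE_i\ge c_0\min(L,1/\varepsilon)\to\infty$. Since $\sum_iE_i\le2\psi$, both $M$ and $e^{-\psi}$ tend to zero.

*Case $L$ bounded.* Now $\lambda\max_i\nu_i=(\varepsilon L)^{1/2}\to0$. The function $F_i$ is bounded by 1 and has variation at most $4|z|$, so $E_i\le4|z|\lambda\nu_i$. Thus $\max_iE_i\to0$, and $M-\exp(-\sum_iE_i)\to0$.

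It remains to compare $\sum_iE_i$ with $\psi$. The two edge increments can both be non-zero only for jumps that cross the origin. By (19) and convexity, one of the two edges satisfies $V(x)\le2\nu_ix$ on $[0,1/(2\nu_i)]$. For that edge, $|1-e^{-zV(x)}|\le8|z|\nu_ix$ for all $x\ge0$. Jumps crossing the origin therefore contribute at most $C|z|^2\lambda^3\nu_i^3$ to $\nu_i\psi_V$, with $C$ universal. If its increment is set to zero on those jumps, the two increments have disjoint supports. The triangle inequality in $L^2$ now gives
$$\Big|\Big(\sum_iE_i\Big)^{1/2}-\psi^{1/2}\Big|\le2\Big(C|z|^2\sum_i\lambda^3\nu_i^3\Big)^{1/2}\to0 .$$
Since $u\mapsto e^{-u^2}$ is Lipschitz, the result follows. □

### A.5. Proof of Theorem 4

Multiplying $U$ and $r$ by $\beta(r)$, we may assume that $\beta(r)=1$. Put $\sigma^2:=\kappa(r)+1\to\infty$.

*Step 1: continuity in $\beta$.* Fix $\omega\in\mathbb R$ and let $\beta=1+\omega/\sigma$. We claim that
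$$\sup_\lambda|H^{(\beta)}(\lambda)-H^{(1)}(\lambda)|\to0. \tag{20}$$
Write $\nu_i(\beta)^{-1}:=\int e^{-\beta U_i}$. By convexity, $\nu_i(\beta)/\nu_i(1)$ lies between 1 and $\beta$. Theorem 2 thus applies to both $P_\beta$ and $P_1$, and we need only compare their edge exponents.

Under $P_\beta$, the variable $U_i$ has density $\nu_i(\beta)e^{-\beta u}l_i'(u)$ on $(0,\infty)$, where the right derivative $l_i'$ is non-increasing. Bounding this density below on $(0,2)$ gives $\mathrm{Var}_1(U_i)\ge\frac23e^{-2}\nu_i(1)l_i'(2)$. Bounding it above on $(2,\infty)$ then gives
$$\sum_iP_\beta(U_i>u)\le6e^2\sigma^2e^{-u/2}\qquad(u\ge2,\ \tfrac12\le\beta\le2). \tag{21}$$

The exponent $\psi^{(\beta)}$ of $P_\beta$ is the sum, over the edges $V=V_i^\pm$, of
$$\tfrac12\nu_i(\beta)\,\mathbb E\int_{\{V<\infty\}}e^{-\beta V(x)}|1-e^{-z\beta w}|^2dx,\qquad w=V(x+\lambda|Z|)-V(x).$$
By (21), the regions $V(x)>\sqrt\sigma$ contribute $o(1)$ in total, both at $\beta$ and at 1. Elsewhere $e^{-(\beta-1)V(x)}\to1$ uniformly. In addition, $|\partial_\beta\log|1-e^{-z\beta w}||\le2|z|/\beta$ for all $w>0$. For fixed $\tau$ we obtain $\psi^{(\beta)}=(1+o(1))\psi^{(1)}+o(1)$, uniformly in $\lambda$. This proves (20).

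*Step 2: passage to a single level.* Under $P_1$ the level has density $q(s)\propto|A_s|e^{-s}$. This is the density of $U$ plus an independent unit exponential variable, so its mean is $r$ and its variance is $\sigma^2$. Under $P_\beta$ the level has density proportional to $e^{-(\beta-1)s}q(s)$.

Prékopa's theorem [11] states that marginals of log-concave functions are log-concave. It shows that both $|A_s|$ and
$$|A_s|H_s(\lambda)=\mathbb E\int\mathbf 1\{U(\mathbf x)\le s,\ U(\mathbf x+\lambda\mathbf Z)\le s\}\,d\mathbf x$$
are log-concave in $s$.

Fix $\eta\in(0,1)$ and take any sequence of scales with $H^{(1)}(\lambda)\ge\eta$. Indexing the sequence by $n$, define
$$q_n(x):=\sigma q(r+\sigma x),\qquad q_n^*(x):=q_n(x)\,H_{r+\sigma x}(\lambda)/H^{(1)}(\lambda).$$
Both are log-concave probability densities. By (11) and (20), for each $\omega$,
$$\int e^{-\omega x}q_n^*(x)\,dx=\frac{H^{(1+\omega/\sigma)}(\lambda)}{H^{(1)}(\lambda)}\int e^{-\omega x}q_n(x)\,dx=(1+o(1))\int e^{-\omega x}q_n(x)\,dx. \tag{22}$$

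We use the following result of Cule and Samworth [3, Lemma 1 and Proposition 2]. If log-concave densities converge weakly to a density, then the limit is log-concave, the convergence holds almost everywhere, and the moment generating functions converge near zero.

The $q_n$ are log-concave with mean 0 and variance 1, so they are tight and uniformly bounded. Any subsequence therefore has a further subsequence converging weakly to a density $q_\infty$. This limit is log-concave with mean 0, so it is positive near 0. By (22), $q_n^*$ also converges weakly to $q_\infty$. The concave functions $\log q_n$ and $\log q_n^*$ then converge to $\log q_\infty$ almost everywhere near 0, and hence at 0. Thus
$$H_r(\lambda)/H^{(1)}(\lambda)=q_n^*(0)/q_n(0)\to1 .$$
This gives uniform convergence on $\{\lambda:H^{(1)}(\lambda)\ge\eta\}$. Both curves are continuous and decreasing, so at all other scales both are at most $\eta+o(1)$. Letting $\eta\downarrow0$ completes the proof. □

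### A.6. Proofs of Theorems 3 and 5

For Theorem 5, let $\tilde H_d$ be the random edge curve attached to $P_{\beta(R_d)}$. Theorems 2 and 4 hold along arbitrary sequences, so
$$\sup_\lambda|H_{d,R_d}(\lambda)-\tilde H_d(\lambda)|\to0\quad\text{in probability}. \tag{23}$$
For Theorem 3, let $\tilde H_d$ be the non-random edge curve of the target. Using (11) and (23) in the first case, Theorem 2 in the second, and (5) in both, we have
$$H_d=\mathbb E\tilde H_d+o(1),\qquad D_d=\mathbb E\tilde D_d+o(1), \tag{24}$$
uniformly in $\lambda$. By Lemma 1 we may work with $H_d$ in place of $\overline\alpha_d$.

(i) Theorem 1 gives $\tilde H_d(t\lambda)\ge\Psi_t(\tilde H_d(\lambda))$. The derivative of $\Psi_t$ at $2\Phi(-m)$ is $te^{-(t^2-1)m^2/2}$, so $\Psi_t$ is convex and Lipschitz. Jensen's inequality and (24) give the claim.

(ii) Put $J_d(x):=e^xH_d(e^{x/2}\lambda_d)$. By asymptotic optimality and Lemma 1, $J_d(x)\le J_d(0)+o(1)$ for each $x$ near 0. By (5), $J_d''$ is uniformly bounded near 0. Hence $J_d'(0)\to0$, that is,
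$$H_d(\lambda_d)-D_d(\lambda_d)\to0. \tag{25}$$
We finish with the Jensen step of [14]. At $\lambda_d$, Theorem 1 and (24) give
$$H_d=\mathbb E\tilde D_d+o(1)\le\mathbb E[h(\tilde H_d)]+o(1)\le h(H_d)+o(1).$$
By (6), every limit point of $H_d(\lambda_d)$ is at most $\hat\alpha$.

(iii) Sufficiency follows by taking $t=1$, and using (11) for Theorem 5. Conversely, suppose that $H_d(\lambda_d)\to\hat\alpha$. Let $\ell$ be the tangent line to $h$ at $\hat\alpha$, so that $\ell(\hat\alpha)=\hat\alpha$. By (24) and (25), at $\lambda_d$,
$$\mathbb E[\ell(\tilde H_d)-h(\tilde H_d)]+\mathbb E[h(\tilde H_d)-\tilde D_d]=\ell(H_d)-D_d+o(1)\to0 .$$
Both random variables on the left are non-negative, so both tend to zero in probability. Strict concavity of $h$ gives $\tilde H_d(\lambda_d)\to2\Phi(-\hat\mu)$ in probability, and then $\tilde D_d(\lambda_d)\to\hat\mu\phi(\hat\mu)$ in probability. Corollary 1, which also holds along arbitrary sequences, yields $\tilde H_d(t\lambda_d)\to2\Phi(-t\hat\mu)$ in probability for every $t>0$. With Theorem 2 or (23), respectively, this is the assertion. □
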